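# A Nonlinear Elliptic Source as a Second Boundary Actuator for a Class of Parabolic–Elliptic PDE Systems: The Critical Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional parabolic–elliptic system with one Neumann input. The elliptic state enters linearly, with a nonzero coefficient, and the parabolic state enters through globally Lipschitz functions. Let the source $f_3$ of the elliptic equation be odd, and convex or concave near $+\infty$, with asymptotic slope $b$. If $f_3'-b\notin L^{3/2}$, fast oscillations of the input reproduce the effect of a second boundary input acting on the elliptic equation. The system is then globally approximately controllable in any time, with no smallness condition. It is also globally null controllable if the nonlinearities are $C^2$ near zero and the linearization has simple spectrum. If $f_3'-b\in L^{3/2}$, there are a coupling, a reaction term and initial states for which every controlled solution grows exponentially. For sublinear power-like sources, the dividing exponent is $1/3$.

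## I. Introduction

Boundary control of a parabolic–elliptic system is much easier with two actuators than with one. An input in the elliptic equation turns the coupling into a Volterra operator, to which backstepping applies [3, Ch. 10], [4]. With a single input the coupling remains of Fredholm type. Alalabi and Morris [2] stabilized the linear single-input system under an inequality on the parameters. Fenza, Labbadi and Ouzahra [1] added Lipschitz nonlinearities, including a source $f_3(u)$ in the elliptic equation, and treated them as perturbations which tighten that inequality. We ask whether $f_3$ can instead do the work of the missing actuator.

Our first contribution is to show that it can. A rapidly oscillating input creates a thin boundary layer with zero time average. The source $f_3$ rectifies this layer, and the elliptic equation sees the result as a boundary flux of prescribed size and sign. This gives small-time global controllability. Our second contribution is the exact condition under which this works for all couplings and reaction terms, within the class of odd Lipschitz sources that are eventually convex or concave.

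The closest global result known to us is that of Fernández-Cara, Limaco and de Menezes [5]. It uses a distributed control, and requires a linear elliptic equation when the control acts on the parabolic one. Local results for other parabolic–elliptic models are given in [6], with distributed controls, and in [7], with a boundary control. Odd nonlinear couplings are known to help in the distributed control of parabolic systems [8], [9]. Oscillating Neumann data appear in vibrational stabilization [10], and the generation of new inputs by fast oscillations underlies the method of Agrachev and Sarychev [11]. To our knowledge, the rectifying layer and the $L^{3/2}$ criterion are new.

We consider the system of [1] with pointwise nonlinearities and without the term $f_2(v)$:

$$u_t=u_{xx}-\rho u+f_1(u)+\alpha v,\tag{1}$$

$$0=v_{xx}-\gamma v+\beta u+f_3(u),\tag{2}$$

$$u_x(0,t)=0,\quad u_x(1,t)=\omega(t),\quad v_x(0,t)=v_x(1,t)=0,\tag{3}$$

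$$u(\cdot,0)=u_0,\tag{4}$$

for $x\in(0,1)$ and $t>0$. The parameters are real, and $v$ is determined by $u$ at each time.

The exponent can be anticipated heuristically. If $f_3$ grows like $s^\theta$, a layer of amplitude $A$ and width $\delta$ produces a flux of order $A^\theta\delta$. Its unwanted effects can be reduced to order $A\delta^3$. One layer therefore suffices when $\theta>1/3$. At $\theta=1/3$ we superpose many layers of different widths.

## II. Main results

### A. Synthesis of a second input

**Assumption 1.** We have $\alpha\ne0$ and $\gamma\ne-(n\pi)^2$ for $n=0,1,\dots$. The functions $f_1,f_3:\mathbb R\to\mathbb R$ are globally Lipschitz and vanish at $0$.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(0,1)$ and $L^1(0,1)$, and $Q=(0,1)\times(0,T)$. Let $\Delta$ be the Neumann Laplacian. The operator $G=(\gamma I-\Delta)^{-1}$ has a symmetric Lipschitz kernel $G(x,z)$. The function $\Gamma=G(\cdot,1)$ solves
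$$\Gamma''=\gamma\Gamma,\qquad \Gamma'(0)=0,\qquad \Gamma'(1)=1.$$

Put $g(s)=f_1(s)-\rho s$ and $q(s)=\beta s+f_3(s)$. If a second input $v_x(1,t)=\eta(t)$ were available, the system would read

$$u_t=u_{xx}+g(u)+\alpha Gq(u)+\alpha\eta(t)\Gamma,\qquad u_x(0,t)=0,\quad u_x(1,t)=\omega(t).\tag{5}$$

System (1)–(3) is the case $\eta=0$. By the standard energy method, for $u_0\in L^2(0,1)$ and $\omega,\eta\in L^2(0,T)$, problem (4)–(5) has a unique weak solution in
$$\mathcal W=L^2(0,T;H^1)\cap H^1(0,T;(H^1)')\subset C([0,T];L^2),$$
and this solution is a Lipschitz function of $(u_0,\omega,\eta)$.

**Assumption 2.** The function $f_3$ is odd, and is convex or concave on some interval $[R,\infty)$.

Under both assumptions, $b=\lim_{s\to\infty}f_3(s)/s$ exists. Our criterion is

$$\int_0^\infty|f_3'(s)-b|^{3/2}\,ds=\infty.\tag{6}$$

The following proposition provides the layers. The variable $y$ will be the distance to the actuated end.

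**Proposition 1.** *Suppose that Assumptions 1, 2 and (6) hold, and let $\eta\in\mathbb R\setminus\{0\}$. There are smooth solutions $U_n$ of $U_t=U_{yy}$ on $[0,\infty)\times\mathbb R$, bounded nonincreasing functions $E_n$ with $|U_n(y,t)|\le E_n(y)$, and a bounded real sequence $\ell_n$ with the following properties, where $F_n(s)=f_3(s)-\ell_ns$:*

$$\varepsilon_n:=\int_0^\infty\Big(y^2E_n(y)+\sup_t\Big|\int_0^tU_n(y,s)\,ds\Big|\Big)dy\to0,\tag{7}$$

$$\sup_n\int_0^\infty\sup_{|s|\le E_n(y)}|F_n(s)|\,dy<\infty,\tag{8}$$

$$\int_0^\infty F_n(U_n(y,\cdot))\,dy\rightharpoonup\eta\quad\text{weakly-}*\text{ in }L^\infty(\mathbb R).\tag{9}$$

**Theorem 1.** *Suppose that Assumptions 1, 2 and (6) hold. Let $T>0$ and $u_0\in L^2(0,1)$, and let $\bar u$ solve (4)–(5) with inputs $\bar\omega,\eta\in L^2(0,T)$. Then there are $\omega_n\in L^2(0,T)$ such that the solutions of (1)–(4) satisfy $u_n(T)\to\bar u(T)$ in $L^2(0,1)$.*

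### B. Global controllability of (1)–(4)

**Theorem 2.** *Suppose that Assumptions 1, 2 and (6) hold. Then (1)–(4) is globally approximately controllable in any time: for all $T,\epsilon>0$ and $u_0,u_1\in L^2(0,1)$, some $\omega\in L^2(0,T)$ gives $\|u(T)-u_1\|<\epsilon$.*

**Theorem 3.** *Suppose in addition that $f_1,f_3$ are $C^2$ near $0$ and that*

$$\alpha(\beta+f_3'(0))\ne-(\gamma+n^2\pi^2)(\gamma+m^2\pi^2)\quad\text{for all integers }0\le n<m.\tag{10}$$

*Then for all $T>0$ and $u_0\in L^2(0,1)$, some $\omega\in L^2(0,T)$ gives $u(T)=v(T)=0$.*

Condition (10) says that the linearization at the origin has simple eigenvalues. When it fails, that linearization is not approximately controllable by one input, but Theorem 2 still applies.

### C. Sharpness

The next result does not use Assumption 2.

**Theorem 4.** *Let $\alpha,\gamma,f_3$ be as in Assumption 1, with $f_3'-b\in L^{3/2}(\mathbb R)$ for some $b\in\mathbb R$. Suppose that $\alpha(\beta+b)\Gamma(x_0)<0$ for some $x_0\in(0,1)$. Let $f_1(s)=M(\sqrt{1+s^2}-1)$ with $M$ large enough. Then there are a nonzero smooth function $\psi\ge0$ and a constant $K$ such that, for every $u_0\in L^2(0,1)$ and every $\omega\in L^2_{\rm loc}[0,\infty)$,*

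$$\langle u(t),\psi\rangle-K\ge e^t\big(\langle u_0,\psi\rangle-K\big),\qquad t\ge0.$$

For $\gamma>0$, the sign condition is simply $\alpha(\beta+b)<0$. Theorems 2 and 4 combine into a characterization.

**Theorem 5.** *Fix $\rho$, and fix $\alpha,\gamma,f_3$ as in Assumptions 1 and 2. The following are equivalent.*

1. *Condition (6) holds.*
2. *For every $\beta$ and every globally Lipschitz $f_1$ with $f_1(0)=0$, system (1)–(4) is globally approximately controllable in any time.*
3. *For every such $\beta,f_1$ and every $u_0\in L^2(0,1)$, some $\omega\in L^2_{\rm loc}[0,\infty)$ gives $\liminf_{t\to\infty}\|u(t)\|<\infty$.*

**Remark 1.** Let $f_3(s)=a\,s(1+s^2)^{(\theta-1)/2}$ with $0<\theta<1$ and $a\neq0$. Then (6) holds exactly when $\theta\ge1/3$, however small $a$ is. If $f_3(s)=s^{1/3}(\log s)^{-p}$ for large $s$, it holds exactly when $p\le2/3$.

**Remark 2.** Theorem 4 with $f_3=0$ shows that a restriction on the parameters, as in [1], cannot be removed for the whole class considered there. The kernel bound in [1, Lemma 3] should be read with the argument $\sqrt{c_1/2}$, as in the arXiv version of [2].

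## III. Proof of the main results

### A. Proof of Proposition 1

**Step 1: Decomposition of the source.** Let $[s]_r=\max(-r,\min(s,r))$, and take $R\ge1$. For a suitable $\sigma\in\{\pm1\}$, there is a finite positive measure $\mu$ on $(R,\infty)$ with $\mu((s,\infty))=\sigma(f_3'(s)-b)$ for almost every $s>R$. Hence

$$f_3(s)=bs+\sigma\int[s]_r\,d\mu(r)+h_0(s),\qquad |h_0(s)|\le C\min(1,|s|).\tag{11}$$

Put $m_k=\mu([2^k,2^{k+1}))$ for $k\ge0$. Young's convolution inequality in $\ell^{3/2}$ gives

$$\int_R^\infty|f_3'-b|^{3/2}\le\sum_k\Big(\sum_{i\ge k}2^{-2(i-k)/3}\,2^{2i/3}m_i\Big)^{3/2}\le C\sum_k2^km_k^{3/2}.$$

The last series therefore diverges. Take a set $J$ from Lemma 2. Its separation $N$ will be an absolute constant, and
$$\Sigma=\sum_{j\in J}2^jm_j^{3/2}$$
will tend to infinity. Define

$$A_j=2^{j+2},\qquad H_j=A_jm_j,\qquad A_*=2^{\max J+4},\qquad h(s)=\int_{r<A_*}[s]_r\,d\mu(r).$$

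The function $h$ is odd, nondecreasing and subadditive on $[0,\infty)$. It satisfies $|h(s+s')-h(s)|\le2h(|s'|)$. With $\ell=b+\sigma\mu([A_*,\infty))$, formula (11) becomes

$$f_3(s)-\ell s=\sigma h(s)+h_0(s)\qquad(|s|\le A_*).\tag{12}$$

By (21) and summation of geometric series, for $j\in J$ and $0\le s\le2$,

$$h(A_js)\le\sum_{k\le\max J+3}m_k\min(2^{k+1},A_js)\le CH_js^{1/6}.\tag{13}$$

Here and in Steps 2 and 3, all constants are absolute.

**Step 2: One layer.** Let $P$, $D_\tau$ and $D$ be as in Lemma 1, and let $\mathcal M$ denote the mean over a time period. Put $c_0=\min_{[1/4,1/2]}D>0$. We split the integral below into dyadic blocks, indexed by $i=j-k$. By (20) and (21),

$$\mathcal M\int_0^\infty h(A_jP)\,dy=A_j\int_{r<A_*}D_\tau(r/A_j)\,d\mu(r)\ge\tau H_j\Big(c_0-C\sum_{i\ge-2}2^{5i/6}\min(\sqrt\tau,2^{-11i/12})\Big).$$

The series tends to zero as $\tau\to0$, by dominated convergence. Fix $\tau$ so that the bracket is at least $c_0/2$.

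**Step 3: Superposition.** Let $d_j$ be the integer power of $2$ with $d_j\le\sqrt{m_j}<2d_j$. Set
$$V_j(y,t)=A_jP(y/d_j,t/d_j^2),\qquad V=\sum_{j\in J}V_j.$$
Then $V$ solves the heat equation and has period $\pi\max_jd_j^2$. Moreover,

$$2\Sigma\le\sum_JH_jd_j\le4\Sigma,\qquad\sum_JA_jd_j^3\le4\Sigma,\qquad h(2A_je^{-y/d_j})\le CH_je^{-y/(6d_j)}.\tag{14}$$

Isolating at each point the term $V_j$ of largest modulus gives

$$\Big|h(V)-\sum_jh(V_j)\Big|\le3\sum_{i<j}\min\big(h(|V_i|),h(|V_j|)\big).$$

For $i<j$ in $J$, (21) gives $d_j\le4\cdot2^{-(j-i)/4}d_i$ and $H_j\le3\cdot2^{(j-i)/2}H_i$. Therefore

$$\int_0^\infty\min\big(H_i,H_je^{-y/(6d_j)}\big)dy\le C(j-i)2^{-(j-i)/4}H_id_i.$$

Together with Step 2 and (14), this yields

$$\Phi:=\mathcal M\int_0^\infty h(V)\,dy\ge\Big(\tau c_0-C\sum_{k\ge N}k2^{-k/4}\Big)\Sigma.$$

Fix $N$ so that $\Phi\ge\tau c_0\Sigma/2$.

**Step 4: Rescaling.** Put $\lambda=|\eta|/\Phi\le C|\eta|/\Sigma$, and define

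$$U(y,t)=\sigma\operatorname{sgn}(\eta)\,V(y/\lambda,t/\lambda^2),\qquad E(y)=2\sum_JA_je^{-y/(\lambda d_j)}.$$

Then $|U|\le E\le A_*$. Since $|\int_0^tP(y,s)\,ds|\le Ce^{-y}$, the integral in (7) is at most
$$C\lambda^3\sum_JA_jd_j^3\le C|\eta|^3\Sigma^{-2}.$$
Letting $\Sigma\to\infty$, we obtain sequences $U_n,E_n,\ell_n$ satisfying (7), with $\ell_n$ bounded.

For every $d>0$ we have $\int_0^\infty\min(1,E_n)\le d+d^{-2}\varepsilon_n$. Thus the contribution of $h_0$ to the integrals in (8) and (9) tends to zero uniformly. By subadditivity and (14),
$$\int_0^\infty h(E)\,dy\le C\lambda\Sigma\le C|\eta|,$$
and (8) follows from (12). Finally, the functions $\sigma\int_0^\infty h(U(y,\cdot))\,dy$ are uniformly bounded and periodic, with mean $\eta$ and periods tending to zero. This proves (9). ∎

### B. Proof of Theorem 1

By continuous dependence, we may take $\eta$ to be a step function with nonzero values. By concatenation and continuous dependence on the initial state, it suffices to treat a nonzero constant $\eta$. Take the layers of Proposition 1, with $n$ large.

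**Step 1: The control.** Let $\chi_n(t)=\min\{1,\,t/\sqrt{\varepsilon_n},\,(T-t)/\sqrt{\varepsilon_n}\}$, and define

$$B_n^0=\chi_n(t)U_n(1-x,t),\qquad B_n=B_n^0+\chi_n(t)U_n(1+x,t).$$

Then $\partial_xB_n(0,t)=0$, and $B_n$ vanishes at $t=0$ and $t=T$. The function
$$S_n=g(\bar u+B_n)-g(\bar u)-(\partial_t-\partial_x^2)B_n$$
satisfies $|S_n|\le C\varepsilon_n^{-1/2}E_n(1-x)$. Lemma 3 gives a corrector $W_n$ with source $S_n$ and
$$\sup_t\|W_n(t)\|_1\le C\sqrt{\varepsilon_n}.$$
We apply the input

$$\omega_n(t)=\bar\omega(t)+\partial_xB_n(1,t)+\partial_xW_n(1,t).$$

The error $e_n=u_n-\bar u-B_n-W_n$ has zero initial and Neumann data, and solves

$$(\partial_t-\partial_x^2)e_n=g(u_n)-g(\bar u+B_n)+\alpha G\big[q(u_n)-q(\bar u+B_n)\big]+\alpha R_n,$$

where $R_n=G[q(\bar u+B_n)-q(\bar u)]-\eta\Gamma$. Put $Z_n(t)=\int_0^te^{(t-s)\Delta}R_n(s)\,ds$. Since $e^{t\Delta}$ is a contraction on $L^1$ and $G$ is bounded on $L^1$,

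$$\|e_n(t)\|_1\le|\alpha|\,\|Z_n(t)\|_1+C\int_0^t\big(\|e_n\|_1+\|W_n\|_1\big)ds.\tag{15}$$

**Step 2: The residual.** We show that $\|Z_n(t)\|_1$ is uniformly bounded and tends to zero for each $t$. Write

$$q(\bar u+B_n)-q(\bar u)=(\beta+\ell_n)B_n^0+F_n(B_n^0)+r_n.$$

The first two terms add up to $q(B_n^0)$. As $q$ is Lipschitz and $q(0)=0$,
$$|r_n|\le CE_n(1+x)+C\min\big(|\bar u|,E_n(1-x)\big).$$
For $0<d<1$ this gives $\|r_n(t)\|_1\le C(\sqrt d\,\|\bar u(t)\|+d^{-2}\varepsilon_n)$. Hence $\sup_t\|r_n(t)\|_1\to0$.

For the linear term, let $I_n(t)=\int_0^tB_n^0\,ds$. Integration by parts and (7) give $\|I_n(t)\|_1\le3\varepsilon_n$. Since $\Delta G=\gamma G-I$,

$$\int_0^te^{(t-s)\Delta}GB_n^0(s)\,ds=GI_n(t)+\int_0^te^{(t-s)\Delta}(\gamma G-I)I_n(s)\,ds.$$

This is $O(\varepsilon_n)$ in $L^1$, uniformly in $t$.

For the remaining term, put $\eta_n(t)=\int_0^1F_n(\chi_n(t)U_n(y,t))\,dy$. The kernel of $G$ is Lipschitz and $|F_n(s)|\le C|s|$, so (7) and (8) give

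$$\big|GF_n(B_n^0)-\eta_n\Gamma\big|\le C\int_0^1y\,|F_n(\chi_nU_n)|\,dy\le C(d+d^{-1}\varepsilon_n).$$

The left side thus tends to zero uniformly. By (8), $\eta_n$ is uniformly bounded. Outside a set of times of measure $2\sqrt{\varepsilon_n}$, it differs from the integral in (9) by $O(\varepsilon_n)$. Hence $\eta_n\rightharpoonup\eta$ weakly-$*$, and
$$\int_0^t(\eta_n(s)-\eta)\,(e^{(t-s)\Delta}\Gamma)(x)\,ds\to0$$
boundedly, for each $(x,t)$. This proves the claim on $Z_n$.

Gronwall's inequality in (15) now gives $\|e_n(T)\|_1\to0$. Since $B_n(T)=0$, we conclude that $u_n(T)\to\bar u(T)$ in $L^1$.

**Step 3: Convergence in $L^2$.** Let $z$ be the difference of two solutions of (1)–(3) with the same input. Duhamel's formula gives first $\|z(t)\|_1\le C\|z(0)\|_1$, and then $\|z(t)\|\le Ct^{-1/4}\|z(0)\|_1$, for $0<t\le T$.

Apply Steps 1 and 2 on $[0,T-\delta]$, and use the input $\bar\omega$ on $[T-\delta,T]$. The final states converge in $L^2$ to the final state of (5) with inputs $\bar\omega$ and $\eta\mathbf 1_{[0,T-\delta]}$. That state tends to $\bar u(T)$ as $\delta\to0$. ∎

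### C. Proof of Theorem 2

By Theorem 1, it suffices to control (5). We use $\eta$ to make the coupling of Volterra type, as in [3], [4]. We then follow the fixed-point strategy of [12].

**Step 1: Volterra form.** Let $\mathcal Vz$ be the solution $w$ of $w''-\gamma w+z=0$ with $w(0)=w'(0)=0$. Then $\mathcal V$ is an integral operator over $(0,x)$ with bounded kernel, and
$$\mathcal Vz=Gz+(\mathcal Vz)'(1)\,\Gamma.$$
Consequently, every solution of

$$u_t=u_{xx}+g(u)+\alpha\mathcal Vq(u),\qquad u_x(0,t)=0,\quad u_x(1,t)=\omega(t)\tag{16}$$

solves (5) with the continuous input $\eta(t)=(\mathcal Vq(u(t)))'(1)$.

**Step 2: Fixed point.** Write $g(s)=a_1(s)s+r_1(s)$ with
$$a_1(s)=\frac{sg(s)}{1+s^2},\qquad r_1(s)=\frac{g(s)}{1+s^2}.$$
Write $\alpha q(s)=a_2(s)s+r_2(s)$ in the same way. These four functions are bounded and continuous. For $z\in L^2(Q)$, consider

$$u_t=u_{xx}+a_1(z)u+r_1(z)+\mathcal V\big(a_2(z)u+r_2(z)\big),$$

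with the boundary conditions of (16) and $u(0)=u_0$. Its final state has the form $p_z+L_z\omega$. Here $L_z^*\varphi=\psi(1,\cdot)$, where

$$-\psi_t=\psi_{xx}+a_1(z)\psi+a_2(z)\mathcal V^*\psi,\qquad\psi_x(0,t)=\psi_x(1,t)=0,\quad\psi(T)=\varphi.\tag{17}$$

By parabolic smoothing, $p_z$ is bounded in $H^1$ independently of $z$. The operators $L_z$ are uniformly bounded. Convergence of $z$ in $L^2(Q)$ implies convergence of the coefficients in $L^4(Q)$, and $\mathcal W\subset L^4(Q)$. Thus $p_z$ and $L_z$ depend continuously on $z$ in norm.

For $\delta>0$, choose
$$\omega=L_z^*(\delta I+L_zL_z^*)^{-1}(u_1-p_z).$$
The resulting map $z\mapsto u$ is continuous on $L^2(Q)$. Its range is bounded in $\mathcal W$, hence relatively compact in $L^2(Q)$. Schauder's theorem gives a fixed point $z=u_\delta$, which solves (16). The defect $\varphi_\delta=u_1-u_\delta(T)$ satisfies

$$\|\varphi_\delta\|^2+\delta^{-1}\|L_{u_\delta}^*\varphi_\delta\|_{L^2(0,T)}^2=\langle u_1-p_{u_\delta},\varphi_\delta\rangle.\tag{18}$$

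**Step 3: The limit $\delta\to0$.** By (18), $\varphi_\delta$ is bounded and $L_{u_\delta}^*\varphi_\delta\to0$. Along a subsequence, $\varphi_\delta\rightharpoonup\varphi$, the states $p_{u_\delta}$ converge in $L^2$, and the coefficients in (17) converge weakly-$*$. We may also assume that the adjoint states converge weakly in $\mathcal W$ and strongly in $L^2(Q)$.

Their limit $\psi$ solves an equation of the form (17) with bounded coefficients, and $\psi(1,\cdot)=0$. By parabolic regularity, Lemma 4 applies. Hence $\psi=0$ and $\varphi=\psi(T)=0$. The right side of (18) then tends to zero, and so does $\|\varphi_\delta\|$. ∎

### D. Proof of Theorem 3

By Theorem 2, it suffices to steer all sufficiently small states to zero in a given time $T'\le1$. We use a standard time iteration; see [14] for an account of this method.

Put $\kappa=\alpha(\beta+f_3'(0))$. The linearized generator $\mathcal A=\Delta+g'(0)I+\kappa G$ has eigenfunctions $\cos n\pi x$ and eigenvalues
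$$g'(0)-n^2\pi^2+\frac{\kappa}{\gamma+n^2\pi^2},\qquad n\ge0.$$
These are distinct by (10). The normalized eigenfunctions have modulus at least $1$ at $x=1$. After a shift of the spectrum, Lemma 5 and duality give a null control for the linearization in any time $t\le1$, of norm at most $e^{C/t}\|u(0)\|$.

Apply this control to the nonlinear system. Then $\sup_{[0,t]}\|u\|\le e^{C/t}\|u(0)\|$, with a larger $C$. The functions $g$ and $q$ differ from their linear parts by at most $Cs^2$ on all of $\mathbb R$. The nonlinear remainder is therefore bounded in $L^1$ by $C\|u\|^2$. The eigenfunction expansion gives $\|e^{s\mathcal A}\|_{L^1\to L^2}\le Cs^{-1/4}$ for $s\le1$. By Duhamel's formula,
$$\|u(t)\|\le e^{K/t}\|u(0)\|^2$$
for a constant $K$ independent of $t$.

Repeat this on consecutive intervals of lengths $t_k=\frac{T'}3(\frac23)^k$, $k\ge0$. Let $x_k$ be the norm of the state at the start of the $k$th interval. Then

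$$2^{-k}\log x_k\le\log x_0+\sum_{i\ge0}\frac{K}{2^{i+1}t_i}=\log x_0+\frac{6K}{T'}.$$

If $\log x_0\le-1-6K/T'$, then $x_k\le e^{-2^k}$ and $\sum_ke^{C/t_k}x_k<\infty$. The concatenated control belongs to $L^2(0,T')$ and gives $u(T')=0$. Finally, $v(T')=Gq(0)=0$. ∎

### E. Proof of Theorem 4

We use a positive test function, in the manner of Kaplan [15], chosen so that the input drops out.

**Step 1: The test function.** Put $\kappa=\alpha(\beta+b)$. Consider the convex set of functions $\psi=(1+\cos\pi x)\varphi$, where $\varphi$ is smooth, positive, and equal to $1$ near both endpoints. On this set,

$$\psi''(1)+\kappa(G\psi)(1)=\pi^2+\kappa\int_0^1\Gamma\psi\,dx.$$

This quantity is positive if $\|\varphi\|_1$ is small. It is negative if $\varphi$ has a sufficiently large bump near $x_0$. Fix $\psi$ for which it vanishes.

The smooth function $\Psi=\psi''+\kappa G\psi$ then satisfies $\Psi(1)=\Psi'(1)=0$. Since $\psi\ge c(1-x)^2$ for some $c>0$, we have $|\Psi|\le C\psi$. Also $\psi(1)=\psi'(1)=\psi'(0)=0$, so every solution satisfies

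$$\frac d{dt}\langle u,\psi\rangle=\langle u,\Psi-\rho\psi\rangle+\langle f_1(u),\psi\rangle+\alpha\langle f_3(u)-bu,G\psi\rangle.\tag{19}$$

**Step 2: The source.** For all real $s$ and $y$,
$$|f_3(s)-bs|\le y^2|s|+\int_{\mathbb R}\big(|f_3'(r)-b|-y^2\big)_+\,dr.$$
Take $y=1-x$ and $s=u(x,t)$, and integrate in $x$. Since $\int_0^\infty(a-y^2)_+\,dy=\frac23a^{3/2}$ for $a\ge0$,

$$\|f_3(u)-bu\|_1\le\int_0^1(1-x)^2|u|\,dx+\frac23\int_{\mathbb R}|f_3'-b|^{3/2}.$$

We also have $f_1(s)\ge M|s|-M$. Thus (19) gives
$$\frac d{dt}\langle u,\psi\rangle\ge(M-C_1)\langle|u|,\psi\rangle-K,$$
where $C_1$ is independent of $M$, and neither constant depends on $u_0$ or $\omega$. For $M\ge C_1+1$, the right side is at least $\langle u,\psi\rangle-K$. Integration finishes the proof. ∎

**Remark 3.** Oddness cannot simply be dropped from Theorem 2. Let $\gamma,\alpha>0>\beta$ and $f_3(s)=(1+s^2)^{1/4}-1$. Then (6) holds with $b=0$. However, the last term of (19) is nonnegative, so the conclusion of Theorem 4 persists.

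### F. Proof of Theorem 5

Theorem 2 shows that 1 implies 2. If 2 holds, the state can be brought into the unit ball at every positive integer time, which gives 3.

If 1 fails, oddness gives $f_3'-b\in L^{3/2}(\mathbb R)$. Since $\alpha\Gamma\not\equiv0$, some $\beta$ satisfies the sign condition of Theorem 4. With $f_1$ as in that theorem and $\langle u_0,\psi\rangle>K$, every input gives $\|u(t)\|\to\infty$. Hence 3 fails. ∎

## IV. Conclusions

For odd Lipschitz sources that are eventually convex or concave, one boundary input approximately controls (1)–(4) for all couplings $\beta$ and all Lipschitz reaction terms exactly when $f_3'-b\notin L^{3/2}$. The controls constructed here are open-loop and produce large transients near the actuated end. We have not obtained a robust feedback realization. We have also not treated a nonlinear term $f_2(v)$, which would rectify the oscillations of $v$ as well.

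## References

[1] K. Fenza, M. Labbadi and M. Ouzahra, "Boundary feedback and observer synthesis for a class of nonlinear parabolic–elliptic PDE systems," arXiv:2507.12615, 2025.

[2] A. Alalabi and K. Morris, "Boundary control and observer design via backstepping for a coupled parabolic–elliptic system," *Automatica*, vol. 174, 112154, 2025; arXiv:2309.00093.

[3] M. Krstic and A. Smyshlyaev, *Boundary Control of PDEs: A Course on Backstepping Designs*. SIAM, 2008.

[4] R. Vazquez and M. Krstic, "Explicit integral operator feedback for local stabilization of nonlinear thermal convection loop PDEs," *Systems Control Lett.*, vol. 55, 2006.

[5] E. Fernández-Cara, J. Limaco and S. B. de Menezes, "Null controllability for a parabolic-elliptic coupled system," arXiv:1204.3072, 2012.

[6] K. Bhandari and V. Hernández-Santamaría, "Controllability issues for parabolic-elliptic systems involving nonlocal couplings," arXiv:2312.03432, 2023.

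[7] M. M. Bapu, "Local null controllability of a parabolic-elliptic chemotaxis system by a Neumann boundary control," arXiv:2611.02621, 2026.

[8] J.-M. Coron, S. Guerrero and L. Rosier, "Null controllability of a parabolic system with a cubic coupling term," *SIAM J. Control Optim.*, vol. 48, 2010.

[9] K. Le Balc'h, "Null-controllability of two species reaction-diffusion system with nonlinear coupling: a new duality method," arXiv:1802.09187, 2018.

[10] J. Bentsman and K. S. Hong, "Vibrational stabilization of nonlinear parabolic systems with Neumann boundary conditions," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[11] A. Agrachev and A. Sarychev, "Navier–Stokes equations: controllability by means of low modes forcing," *J. Math. Fluid Mech.*, vol. 7, 2005.

[12] C. Fabre, J.-P. Puel and E. Zuazua, "Approximate controllability of the semilinear heat equation," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 125, 1995.

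[13] G. Tenenbaum and M. Tucsnak, "New blow-up rates for fast controls of Schrödinger and heat equations," *J. Differential Equations*, vol. 243, 2007.

[14] F. Marbach, "Time-iteration methods for controllability," arXiv:2602.19272, 2026.

[15] S. Kaplan, "On the growth of solutions of quasi-linear parabolic equations," *Comm. Pure Appl. Math.*, vol. 16, 1963.

## Appendix

### A. Useful results

**Lemma 1.** *For $0<\tau\le1$, let $P=P_1+\tau P_2$, where*
$$P_1=e^{-y}\cos(2t-y),\qquad P_2=-e^{-\sqrt2y}\sin(4t-\sqrt2y).$$
*Then $P_t=P_{yy}$ and $|P|\le2e^{-y}$ for $y\ge0$. The function*
$$D_\tau(r)=\frac1\pi\int_0^\pi\!\!\int_0^\infty[P]_r\,dy\,dt$$
*vanishes for $r\ge2$. There are an absolute constant $C$ and a continuous function $D\ge0$, positive on $(0,1)$ and independent of $\tau$, such that*

$$|\tau^{-1}D_\tau(r)-D(r)|\le C\min(\sqrt\tau,r^{11/12}),\qquad r>0.\tag{20}$$

**Lemma 2.** *Let $(m_k)_{k\ge0}$ be nonnegative and summable, with $\sum2^km_k^{3/2}=\infty$. Let $N\ge1$ be an integer and let $\Sigma_0>0$. There is a finite set $J$ of indices, at mutual distance at least $N$, such that $\sum_J2^jm_j^{3/2}\ge\Sigma_0$ and each $j\in J$ satisfies $m_j>0$ and*

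$$m_k\le2^{5(j-k)/6}m_j\quad(k\le j),\qquad m_k\le3\cdot2^{-(k-j)/2}m_j\quad(j\le k\le\max J+3).\tag{21}$$

**Lemma 3.** *Let $S\in L^\infty(Q)$ satisfy $|S(x,t)|\le E(1-x)$. There is $W\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$ with $W_t=W_{xx}+S$, $W(\cdot,0)=0$, $W_x(0,\cdot)=0$ and*
$$\sup_t\|W(t)\|_1\le C\int_0^1y^2E(y)\,dy,$$
*where $C$ is absolute. In particular, $W_x(1,\cdot)\in L^2(0,T)$.*

**Lemma 4.** *Let $\psi\in L^2_{\rm loc}(0,T;H^2(0,1))\cap H^1_{\rm loc}(0,T;L^2(0,1))$ satisfy $\psi(1,t)=\psi_x(1,t)=0$ and*
$$|\psi_t+\psi_{xx}|\le C\Big(|\psi|+\int_x^1|\psi(z,t)|\,dz\Big).$$
*Then $\psi=0$.*

**Lemma 5** ([13]). *Let $(\nu_n)_{n\ge1}$ be positive and increasing, with $\inf_n(\nu_{n+1}-\nu_n)>0$ and $\nu_n=rn^2+O(n)$ for some $r>0$. There is $C$ such that, for $0<t\le1$ and $(a_n)\in\ell^2$,*
$$\sum_n|a_n|^2e^{-2\nu_nt}\le Ce^{C/t}\int_0^t\Big|\sum_na_ne^{-\nu_ns}\Big|^2ds.$$

### B. Proof of lemmas

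**1) Proof of Lemma 1.** The equation and the bound on $P$ are immediate. Since $P$ has zero time mean, $D_\tau(r)=0$ for $r\ge2$. The function $[P_1]_r$ also has zero time mean. Define
$$D(r)=\frac1\pi\int_0^\pi\!\!\int_0^\infty\mathbf 1_{\{|P_1|<r\}}P_2\,dy\,dt.$$
Put $\vartheta=2t-y$, so that $4t-\sqrt2y=2\vartheta+(2-\sqrt2)y$. The means of $\mathbf 1_{\{|\cos\vartheta|<s\}}\sin2\vartheta$ and $\mathbf 1_{\{|\cos\vartheta|<s\}}\cos2\vartheta$ are $0$ and $-\frac2\pi s\sqrt{(1-s^2)_+}$, respectively. Hence

$$D(r)=\frac{2r}\pi\int_0^\infty w(y)\sin(ay)\,dy,\qquad w(y)=e^{-(\sqrt2-1)y}\sqrt{(1-r^2e^{2y})_+},\quad a=2-\sqrt2.$$

This vanishes for $r\ge1$. For $r<1$, the weight $w$ decreases strictly to zero on its support, and the integral equals $a^{-1}\int(1-\cos ay)(-w'(y))\,dy>0$.

The difference in (20) is the time mean of the $y$-integral of
$$X=\tau^{-1}\big([P_1+\tau P_2]_r-[P_1]_r\big)-\mathbf 1_{\{|P_1|<r\}}P_2.$$
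We have $|X|\le|P_2|\le e^{-y}$. Moreover, $X=0$ unless $|\cos\vartheta|$ is within $\tau$ of $re^y$. For each $y$, this happens on a subset of $[0,\pi]$ of measure at most $C\sqrt\tau$. This gives the first bound.

For the second bound we use
$$\big|[s+s']_r-[s]_r\big|\le|s'|\min(1,4r/|s|).$$
Indeed, if $|s|>4r$, the left side is at most $2r$ and vanishes unless $|s'|\ge|s|/2$. It follows that $|X|\le Cr^{11/12}|P_2||P_1|^{-11/12}$. The function $|P_2||P_1|^{-11/12}$ is integrable on $(0,\infty)\times(0,\pi)$. ∎

**2) Proof of Lemma 2.** Put $w_k=2^{2k/3}m_k$, so that $\sum w_k^{3/2}=\infty$.

Suppose first that $w$ is unbounded. Let $i$ be the first index with $w_i^{3/2}\ge\Sigma_0$. Since $m_k\to0$, some $j\ge i$ maximizes $m_k$ over $k\ge i$. Then $w_k\le w_j$ for $k\le j$, and $m_k\le m_j$ for $k\ge j$. As $2^{3/2}<3$, the set $J=\{j\}$ has the required properties.

Suppose now that $w$ is bounded. Call $j$ a peak if $w_j>0$ and $w_k\le2^{|k-j|/6}w_j$ for all $k$. Every peak satisfies (21). Given $k$ with $w_k>0$, let $j$ maximize $2^{-|j-k|/6}w_j$. By the triangle inequality $j$ is a peak, and $w_k\le2^{-|j-k|/6}w_j$. Thus
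$$\sum_kw_k^{3/2}\le C\sum_{j\text{ peak}}w_j^{3/2}.$$
The sum over peaks therefore diverges in some residue class modulo $N$. A sufficiently large finite set of peaks in that class serves as $J$. ∎

**3) Proof of Lemma 3.** We use a reflection of Hestenes type. The numbers $(c_1,c_2,c_3)=(6,-8,3)$ satisfy $\sum_kc_k(-k)^p=1$ for $p=0,1,2$. Extend $S$ by zero to $x<0$, and put
$$S(1+y,t)=-\sum_{k=1}^3\frac{c_k}k\,S(1-y/k,t),\qquad y>0.$$
Let $W_0$ solve the heat equation on $\mathbb R$ with this bounded, compactly supported source and zero initial state. With $K_t$ the Gaussian heat kernel,

$$W_0(x,t)=\int_0^t\!\!\int_0^1\Big(K_s(x-1+y)-\sum_kc_kK_s(x-1-ky)\Big)S(1-y,t-s)\,dy\,ds.$$

By Taylor's formula, the $L^1(\mathbb R)$ norm in $x$ of the bracket is at most $C\min(1,y^3s^{-3/2})$. The integral of this bound over $s>0$ is $3Cy^2$. Hence $\|W_0(t)\|_{L^1(\mathbb R)}\le3C\int_0^1y^2E(y)\,dy$. The function $W(x,t)=W_0(x,t)+W_0(-x,t)$ has all the stated properties. ∎

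**4) Proof of Lemma 4.** Extend $\psi$ by zero to $x>1$, which preserves its regularity. Fix $t_0\in(0,T)$ and let
$$\phi=\tfrac12(1+x)^2-\tfrac\Lambda2(t-t_0)^2.$$
Choose $\Lambda$ so large that $\{\phi\ge\frac12,\ 0\le x\le1\}$ is contained in $\{0<t<T\}$.

Let $z$ have the regularity of $\psi$ and compact support in $(0,\infty)\times(0,T)$. For $s>0$ put $w=e^{s\phi}z$. Then $e^{s\phi}(z_t+z_{xx})=X_1+X_2$, where
$$X_1=w_{xx}+(s^2\phi_x^2-s\phi_t)w,\qquad X_2=w_t-2s\phi_xw_x-sw.$$
Integration by parts gives
$$2\iint X_1X_2=\iint\big(4sw_x^2+(4s^3\phi_x^2-s\Lambda)w^2\big).$$
Since $\phi_x\ge1$, we obtain the Carleman estimate

$$\iint e^{2s\phi}|z_t+z_{xx}|^2\ge(4s^3-s\Lambda)\iint e^{2s\phi}z^2.\tag{22}$$

Let $c>\frac12$. Take $z=\zeta(\phi)\psi$, where $\zeta$ is smooth, vanishes on a neighborhood of $(-\infty,\frac12]$, and equals $1$ on $[c,\infty)$. Since $\phi$ increases with $x$, at every point of $\{\phi>c\}$ with $x<1$ we have $z=\psi$ and
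$$e^{s\phi(x,t)}\int_x^1|\psi|\le\int_x^1e^{s\phi}|z|.$$
The left side of (22) is therefore at most $C\iint e^{2s\phi}z^2+Ce^{2sc}$, with $C$ independent of $s$. For large $s$, it follows that
$$(4s^3-s\Lambda-C)\iint_{\{\phi>c\}}\psi^2\le C.$$
Letting $s\to\infty$ and then $c\downarrow\frac12$, we find that $\psi$ vanishes on a neighborhood of $(0,1)\times\{t_0\}$. Since $t_0$ is arbitrary, $\psi=0$. ∎
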